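\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Solvability Conditions and Non-Collaborative Protocols for Scalable
$\delta$-Level Coherent Synchronization of Minimum-Phase Agents of Arbitrary
Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
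\maketitle

\begin{abstract}
We consider networks of identical linear agents subject to bounded disturbances
of unknown size. The goal is to bring the weighted disagreement of every agent
with its neighbors below a prescribed level $\delta$, with bounded gains, on any
fixed but unknown directed graph. The agents measure only relative outputs,
without noise, and their protocols exchange no information. Earlier solutions in
this setting need matched disturbances and either full-state coupling or
relative degree one. We prove that one protocol can achieve $\delta$-level
coherent state synchronization against all matched disturbances if and only if
the agents are stabilizable and strongly detectable. For stabilizable,
detectable, minimum-phase agents, we prove that $\delta$-level coherent output
synchronization is achievable if and only if the disturbance matrix satisfies a
rank condition, which can hold for unmatched disturbances. Neither result
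restricts the relative degree. For stabilizable agents with full-state coupling
and any disturbance matrix, we attain on every graph, asymptotically and up to
$\delta$, the peak-to-peak bound of any stabilizing linear controller for a
single agent.
\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MAS) is a basic task in vehicle
formations, sensor networks and power systems. Each agent measures a weighted
sum of differences between itself and its neighbors. The coupling is called
full-state if these differences involve the whole state, and partial-state if
they involve only an output. A protocol is \emph{scale-free} if its design uses
nothing about the graph or the number of agents. It is \emph{non-collaborative}
if the protocols of different agents exchange no internal variables.

Disturbances with unknown frequency content have been treated in several ways.
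Linear protocols can make the $H_\infty$ or $H_2$ norm from the disturbances to
the synchronization error small, and solvability conditions are given in
\cite{ejc}. To reach a given accuracy, however, such a protocol must be tuned to
the graph and to the size of the disturbances. The adaptive protocols of
\cite{lwdr,lldf} need no knowledge of the graph. Their robust version
\cite{lldf} makes the error ultimately bounded, but the bound is not prescribed
in advance.

Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source} introduced scalable
$\delta$-level coherent state synchronization, in which the accuracy $\delta$ is
prescribed although the graph and the disturbance bound are both unknown. They
solved this problem for stabilizable agents with full-state coupling and matched
disturbances, that is, disturbances acting in the range of the input matrix.
They posed partial-state coupling and unmatched disturbances as the next two
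problems.

The strongest results that we know on these problems are due to Stoorvogel,
Saberi and Nojavanzadeh \cite{sequel}, who study coherence of the outputs. Their
results have the following restrictions.
\begin{itemize}
\item \textit{Relative degree and matching:} The non-collaborative protocol
  \cite[Theorem 1]{sequel} requires left-invertible, minimum-phase agents of
  relative degree one, and matched disturbances.
\item \textit{Additional communication:} Right-invertible, minimum-phase agents
  with higher relative degree or unmatched disturbances are covered in
  \cite[Theorems 2 and 3]{sequel}, but the protocols must exchange their states.
\end{itemize}

This paper removes both restrictions and adds converse results. It makes three
contributions.
\begin{enumerate}
\item We extend the main theorem of \cite{source} to partial-state coupling,
  with a necessary and sufficient condition. State coherence against all matched
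  disturbances is possible exactly for stabilizable, strongly detectable agents
  (Theorem \ref{th:state}).
\item For stabilizable, detectable, minimum-phase agents, we determine exactly
  which disturbance matrices permit output coherence (Theorem \ref{th:output}).
  No invertibility or relative degree is assumed. In particular, one
  non-collaborative design covers the agents of all three theorems of
  \cite{sequel}.
\item Unmatched disturbances rule out a prescribed level of state coherence. For
  stabilizable agents with full-state coupling, we give a protocol that keeps
  its gains bounded in this case too. Its asymptotic error bound is, up to
  $\delta$, that of a single agent under any chosen stabilizing linear
  controller (Theorem \ref{th:unmatched}).
\end{enumerate}
The graph is fixed but otherwise arbitrary, and it need not be connected. As in
\cite{source,sequel}, the measurements are free of noise; see Remark
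\ref{rem:noise}.

Several ingredients come from earlier work. Adaptation with a dead zone is the
$\lambda$-tracking idea of \cite{ir}, which \cite{ba} combines with an adaptive
high-gain observer for a single plant. Our filters are a form of squaring down
\cite{squaring}. Treating the inputs of neighbors as unknown inputs appears in
\cite{uio,sequel}, and Lyapunov functions weighted by the adaptive gains appear
in \cite{lwdr,lldf}. We separate bounded from unbounded gains as in
\cite{source}, and we limit the growth rate of the gains as in \cite{sequel}.
Our necessary conditions parallel those known for linear controllers in almost
disturbance decoupling \cite{ww} and almost synchronization \cite{ejc}. Here
they are proved for nonlinear protocols.

\subsection*{Preliminaries on graph theory and linear systems}

We write $|\cdot|$ for the Euclidean norm, $\im M$ for the image of $M$, and
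$a_+=\max\{a,0\}$. The \emph{closed} right half plane is denoted by $\Cp$. We
set $\cL=L_2+L_\infty$ on $[0,\infty)$. An exponentially stable linear system
with bounded coefficients has a bounded state when its input lies in $\cL$.

A weighted directed graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$
with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. Its
Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$
for $j\ne i$. A \emph{basic bi-component} is a maximal strongly connected
subgraph that no edge enters. Every nonempty graph contains one. The Laplacian
of a strongly connected graph has a left null vector with positive entries.

An \emph{invariant zero} of $(A,B,C)$ is a point $\lambda$ at which
$\left(\begin{smallmatrix}\lambda I-A&B\\C&0\end{smallmatrix}\right)$ has less
than its normal rank. The triple is \emph{minimum-phase} if it has no invariant
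zero in $\Cp$. It is \emph{right-invertible} (\emph{left-invertible}) if this
matrix has full normal row (column) rank. It is \emph{strongly detectable}
\cite{hautus} if
\[
  \lambda\in\Cp,\quad (\lambda I-A)x_0=Bu_0,\quad Cx_0=0
  \qquad\Longrightarrow\qquad x_0=0 .
\]
Strong detectability implies that $(C,A)$ is detectable. For injective $B$, it
means left-invertible and minimum-phase. Every triple $(A,B,I)$ is strongly
detectable and minimum-phase.

Let $\cS$ be the ring of proper real rational functions with no pole in $\Cp$. A
square matrix over $\cS$ is \emph{unimodular} if it has an inverse over $\cS$.
For a matrix $G$ over $\cS$, the signal $Gf$ is the zero-state response to $f$,
and $\|G\|_1$ is the $L_\infty$-induced norm. For bounded $f$ we have
$\limsup|Gf|\le\|G\|_1\limsup|f|$.

A \emph{transient} is a free response of a Hurwitz linear system, and
$f\equiv g$ means that $f-g$ is a transient. This relation is preserved by
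differentiation and by matrices over $\cS$. We use the operator
\[
  \partial=\frac{d}{dt}+1 .
\]
Thus $(s+1)^{-1}\partial f\equiv f$, and $\partial(Gf)=((s+1)G)f$ if $G$ is
strictly proper.

We use the following four published results.
\begin{itemize}
\item[(F1)] \textit{Smith form} \cite{vidyasagar}. If a matrix $G$ over $\cS$
  has rank $k$ at every point of $\Cp$, there are unimodular $U,\tilde U$ with
  \[
    UG\tilde U=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad
    \Lambda=\diag\big((s+1)^{-n_1},\dots,(s+1)^{-n_k}\big).
  \]
  All $n_j$ are zero if $\rank G(\infty)=k$, and all are positive if $G$ is
  strictly proper.
\item[(F2)] \textit{Levant's differentiator} \cite{levant}. Write
  $\lceil a\rfloor^{\beta}=|a|^\beta\sign a$, with
  $\lceil0\rfloor^0=[-1,1]$. For each $r\ge2$ there are
  $\kappa_1,\dots,\kappa_{r-1}>0$ with the following property. If $\mu>0$ and
  $\phi$ is a scalar function whose derivative $\phi^{(r-2)}$ is $\mu$-Lipschitz
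  on $[t_0,\infty)$, then every solution of
  \begin{equation}\label{eq:levant}
    \dot\xi_j=\xi_{j+1}-\kappa_j\,\mu^{\frac{j}{r-1}}
    \lceil\xi_1-\phi\rfloor^{1-\frac{j}{r-1}},
    \qquad j=1,\dots,r-1,\qquad \xi_r=0,
  \end{equation}
  satisfies $\xi_1=\phi$ after a finite time.
\item[(F3)] \textit{Kolmogorov's inequality} \cite{kolmogorov}. If $|f|\le d$
  and $|f^{(l)}|\le d$ on $\R$, then $|f^{(j)}|\le\frac\pi2 d$ for $0<j<l$. This
  extends to vector-valued $f$ by taking inner products with unit vectors.
\item[(F4)] \textit{Morse's canonical form} \cite{morse}. There are matrices
  $K_0,H_0$ and a splitting $\R^n=\mathcal X_a\oplus\mathcal X'$ into invariant
  subspaces of $\tilde A=A+BK_0+H_0C$ such that $\mathcal X_a\subset\ker C$,
  $\im B\subset\mathcal X'$, and the eigenvalues of $\tilde A$ on $\mathcal X_a$
  are the invariant zeros of $(A,B,C)$.
\end{itemize}

\section{Problem formulation}

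The MAS consists of the agents
\begin{equation}\label{eq:agent}
  \dot x_i=Ax_i+Bu_i+Ew_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with states $x_i\in\R^n$, inputs $u_i$, outputs $y_i$, and bounded measurable
disturbances $w_i$. The only signal available to agent $i$ is
\begin{equation}\label{eq:zeta}
  \zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j)=C\chi_i,
  \qquad\text{where}\qquad \chi_i=\sum_{j=1}^N\ell_{ij}x_j .
\end{equation}
We also put $\bar w_i=\sum_j\ell_{ij}w_j$. To treat states and outputs together,
we use a matrix $Z$ equal to $I$ or to $C$.

\begin{definition}\label{def:coh}
A solution of the closed loop achieves $\delta$-level coherent state ($Z=I$) or
output ($Z=C$) synchronization if there is a time $t_0$ such that
$|Z\chi_i(t)|\le\delta$ for all $t>t_0$ and all $i$.
\end{definition}

For $C=I$ this is the notion of \cite{source}, and for $Z=C$ it is that of
\cite{sequel}. The time $t_0$ may depend on the graph, the disturbances and the
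initial conditions.

\begin{problem}\label{prob}
Given the agent model and $\delta>0$, find a protocol
\begin{equation}\label{eq:class}
  \dot x_{i,c}=f(x_{i,c},\zeta_i),\qquad u_i=g(x_{i,c},\zeta_i),
\end{equation}
with a nonempty set of admissible initial states, such that the following hold
for every $N$, every graph, all initial states of the agents and all bounded
disturbances.
\begin{enumerate}
\item[(a)] Solutions exist, and every solution can be continued to $[0,\infty)$.
\item[(b)] Along every solution, $\chi_i$, $u_i$ and $x_{i,c}$ are bounded.
\item[(c)] Every solution satisfies Definition \ref{def:coh}.
\end{enumerate}
We call this the \textbf{state problem} if $Z=I$ and the \textbf{output problem}
if $Z=C$.
\end{problem}

Solutions are locally absolutely continuous and satisfy the equations almost
everywhere. We allow $f$ to be set-valued, as in \eqref{eq:levant}, and then
read its equation as an inclusion. Requirement (b) excludes designs whose gains
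grow forever.

The disturbance matrix will enter through the condition
\begin{equation}\label{eq:rank}
  \rank\begin{pmatrix}\lambda I-A&B&E\\ Z&0&0\end{pmatrix}
  =\rank\begin{pmatrix}\lambda I-A&B\\ Z&0\end{pmatrix}
  \qquad\text{for all }\lambda\in\Cp .
\end{equation}

\begin{remark}\label{rem:rank}
Condition \eqref{eq:rank} holds if $\im E\subset\im B$, and for $Z=I$ it is
equivalent to this inclusion. It holds for every $E$ if $(A,B,Z)$ is
right-invertible and minimum-phase, since the matrix on the right then has full
row rank.
\end{remark}

The protocol will be designed under the following assumption.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, and one of the following holds.
\begin{enumerate}
\item[(S)] $Z=I$, the triple $(A,B,C)$ is strongly detectable, and
  $\im E\subset\im B$.
\item[(O)] $Z=C$, the pair $(C,A)$ is detectable, and $(A,B,C)$ is
  minimum-phase. The matrix $E$ is arbitrary.
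\end{enumerate}
\end{assumption}

\section{Protocol design}

The design has three steps. The first reduces the agent to a square system of
relative degree one.

\begin{tcolorbox}[colback=white,breakable]
\textbf{Step 1. Find the filters.} Lemmas \ref{lem:reduce} and \ref{lem:filter}
in the appendix construct integers $r,h\ge1$ and matrices
$R,Q,F,\Phi,\Psi,\Gamma,\Theta$ over $\cS$ with the following property. If
$\dot x=Ax+Bu+Ew$ and $u\equiv Q\,\partial^{h-1}v$, then the $\R^k$-valued
signal $\sigma=RZx$ satisfies
\begin{align}
  \dot\sigma&\equiv\Phi\sigma+v+\Gamma w,\label{eq:red1}\\
  Zx&\equiv\Psi\sigma+\Theta w,\label{eq:red2}\\
  FCx&\equiv(s+1)^{1-r}\sigma.\label{eq:red3}
\end{align}
Only $\Gamma$ and $\Theta$ depend on $E$. In case (O) we have $r=1$ and $F=R$.

\medskip
\textbf{Step 2. Choose the dead zone.} Choose $d>0$ with
\begin{equation}\label{eq:d}
  2^{r}d\,\|\Psi\|_1<\delta .
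\end{equation}

\textbf{Step 3. Obtain the protocol.} Using Hurwitz realizations, let $\phi_i$
be the output of $F$ driven by $\zeta_i$, and let $u_i$ be the output of $Q$
driven by $v_{i,h}$, where
\begin{align}
  \partial\hat\phi_{i,j}&=\hat\phi_{i,j+1}
    +\tbinom rj\rho_i^{2j}(\phi_i-\hat\phi_{i,1}),
    \qquad j=1,\dots,r,\quad \hat\phi_{i,r+1}=0,\label{eq:obs}\\
  \partial v_{i,j}&=v_{i,j+1},\qquad j=1,\dots,h-1,\label{eq:ch1}\\
  \partial v_{i,h}&=-\sum_{j=1}^h\tbinom h{j-1}\rho_i^{2(h+1-j)}v_{i,j}
    -\rho_i^{2h+1}\hat\phi_{i,r}.\label{eq:ch2}
\end{align}
Adapt the gain by
\begin{equation}\label{eq:adapt}
  \dot q_i=(|\phi_i|-d)_+^2+|\xi_{i,1}-\phi_i|^2,\qquad
  \dot\rho_i=\min\{1,(q_i-\rho_i)_+\}.
\end{equation}
If $r=1$, set $\xi_{i,1}=\phi_i$. If $r\ge2$, generate $\xi_{i,1}$ by applying
\eqref{eq:levant} to each component of $\phi_i$, with
$\mu=d/(\sqrt k\,\kappa_{r-1})$. Every initial state with $\rho_i(0)\ge1$ is
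admissible. (If $k=0$, then $\sigma$ is void and $u_i=0$.)
\end{tcolorbox}

Each $\chi_i$ is a trajectory of the agent model with input
$\sum_j\ell_{ij}u_j$ and disturbance $\bar w_i$. Put
$\sigma_i=RZ\chi_i=\sum_j\ell_{ij}RZx_j$ and
$\bar\sigma_i=\partial^{r-1}\phi_i$. Since $v_{j,h}=\partial^{h-1}v_{j,1}$,
Step 1 gives
\begin{equation}\label{eq:net}
\begin{gathered}
  \dot\sigma_i\equiv\Phi\sigma_i+\sum_{j}\ell_{ij}v_{j,1}+\Gamma\bar w_i,\qquad
  Z\chi_i\equiv\Psi\sigma_i+\Theta\bar w_i,\\
  \phi_i\equiv(s+1)^{1-r}\sigma_i,\qquad \bar\sigma_i\equiv\sigma_i .
\end{gathered}
\end{equation}

The ideal feedback would be $v_{i,1}=-\rho_i\sigma_i$, but implementing it may
require derivatives of $\zeta_i$. Equations \eqref{eq:obs}--\eqref{eq:ch2}
approximate it with bandwidth $\rho_i^2$. The difficulty is that the gain of a
neighbor can be far larger than this bandwidth, so the network has no common
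separation of time scales. We handle this by estimating the signals
$\rho_i\sigma_i$, for which Lemma \ref{lem:graph} gives an inequality that is
uniform in all the gains. The system \eqref{eq:levant} serves only as a monitor.
It detects oscillations that are small in $\phi_i$ but large in $\sigma_i$.

Our main results are the following.

\begin{theorem}\label{th:state}
Consider the MAS \eqref{eq:agent}, \eqref{eq:zeta} and any $\delta>0$.
\begin{enumerate}
\item There is a protocol, depending only on $(A,B,C)$ and $\delta$, that solves
  the state problem for every $E$ with $\im E\subset\im B$ if and only if
  $(A,B)$ is stabilizable and $(A,B,C)$ is strongly detectable. Steps 1--3 then
  give such a protocol.
\item For a given $E$, the state problem is solvable only if $(A,B)$ is
  stabilizable, $\im E\subset\im B$, and $(A,E,C)$ is strongly detectable. If
  $(A,E)$ is stabilizable, these conditions are also sufficient.
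\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:output}
Let $(A,B)$ be stabilizable, let $(C,A)$ be detectable, and let $Z=C$ and
$\delta>0$.
\begin{enumerate}
\item If $(A,B,C)$ is minimum-phase, the output problem is solvable if and only
  if \eqref{eq:rank} holds. Steps 1--3 then solve it with a locally Lipschitz
  protocol that does not depend on $E$.
\item If $\im B\subset\im E$ and $(A,B,C)$ has an invariant zero with positive
  real part, the output problem is not solvable.
\item If $\im E=\R^n$ and $C$ has full row rank, the output problem is solvable
  if and only if $(A,B,C)$ is right-invertible and minimum-phase.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:unmatched}
Let $C=I$, let $(A,B)$ be stabilizable, and let $E$ and $\delta>0$ be arbitrary.
Let $T$ be the transfer matrix from $w$ to $x$ of one agent under an internally
stabilizing linear time-invariant controller $u=K(s)x$. Then there is a locally
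Lipschitz protocol \eqref{eq:class}, depending only on $(A,B,E)$, $T$ and
$\delta$, that satisfies (a) and (b) of Problem \ref{prob} and gives
\[
  \limsup_{t\to\infty}|\chi_i(t)|<\delta+\|T\|_1\limsup_{t\to\infty}
  \Big|\sum_{j}a_{ij}\big(w_i(t)-w_j(t)\big)\Big|
\]
for every graph, every agent $i$ and all bounded disturbances.
\end{theorem}

\begin{remark}
The solvability statement of \cite[Theorem 1]{source} is the case $C=I$ of
Theorem \ref{th:state}. By Remark \ref{rem:rank}, the agents in
\cite[Theorems 1--3]{sequel} all satisfy the conditions in part 1 of Theorem
\ref{th:output}. Our necessity proofs use one graph with two agents, and they
use only that the inputs are generated causally from the signals $\zeta_i$. They
therefore also apply to protocols that communicate or know the graph.
\end{remark}

\begin{remark}\label{rem:noise}
In case (S) the protocol is locally Lipschitz if $\rank CB=\rank B$, because
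then $r=1$. Otherwise it contains the discontinuous monitor, and exact
measurements are essential for any protocol. Indeed, let $E=B$, choose $u_0$
with $CBu_0=0$ and $|Bu_0|>2\delta$, and put
$x_0=\mathrm i\omega(\mathrm i\omega I-A)^{-1}Bu_0$. The trajectory
$\re(e^{\mathrm i\omega t}x_0)$ is produced by a bounded disturbance. As
$\omega\to\infty$ we have $x_0\to Bu_0$ and $Cx_0\to0$. Measurement noise of any
positive amplitude can therefore conceal a state oscillation larger than
$2\delta$.
\end{remark}

We first derive the theorems from the lemmas below. Under Assumption \ref{ass},
Lemmas \ref{lem:exist}--\ref{lem:bounded} show that the protocol satisfies (a)
and (b), and that
\begin{equation}\label{eq:main}
  \limsup_{t\to\infty}|Z\chi_i-\Theta\bar w_i|<\delta,\qquad i=1,\dots,N .
\end{equation}
By Lemma \ref{lem:reduce}, $\Theta=0$ whenever \eqref{eq:rank} holds, and
\eqref{eq:main} then gives (c).

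\begin{proof}[Proof of Theorem \ref{th:state}]
Sufficiency in part 1 follows from \eqref{eq:main} in case (S). For sufficiency
in part 2, write $E=BX$, design an input $u_i'$ for the triple $(A,E,C)$ by
part 1, and apply $u_i=Xu_i'$.

Now suppose that the state problem is solvable for some $E$. Lemma \ref{lem:nec}
with $Z=I$ shows that $\im E\subset\im B$ and that $(A,E,C)$ is strongly
detectable. Suppose that a row vector $\theta\ne0$ satisfies
$\theta A=\lambda\theta$ and $\theta B=0$ with $\lambda\in\Cp$. On the graph of
Lemma \ref{lem:nec}, with zero disturbances, we get
$|\theta\chi_2(t)|\ge|\theta\chi_2(0)|$. This contradicts (c) for a suitable
initial state, so $(A,B)$ is stabilizable. Taking $E=B$ gives necessity in
part 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:output}]
Lemma \ref{lem:nec} shows that \eqref{eq:rank} is always necessary. Part 1 then
follows from \eqref{eq:main} in case (O), where $r=1$. In part 3 the left matrix
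in \eqref{eq:rank} has full row rank. Hence \eqref{eq:rank} says precisely that
$(A,B,C)$ is right-invertible and minimum-phase, and part 1 applies.

For part 2, a protocol that solves the problem for $E$ also solves it with $B$
in place of $E$, so we take $E=B$. In (F4), let $\mathcal X_+\ne0$ be the
spectral subspace of $\tilde A$ in $\mathcal X_a$ for the eigenvalues with
positive real part. Let $\Pi$ be the projection onto $\mathcal X_+$ along the
sum of $\mathcal X'$ and the complementary spectral subspace in $\mathcal X_a$.
Then $\Pi\tilde A=\tilde A\Pi$ and $\Pi B=0$, so
$\Pi\dot\chi_i=\tilde A\Pi\chi_i-\Pi H_0\zeta_i$. Since $\chi_i$ is bounded,
\[
  \Pi\chi_i(t)=\int_t^\infty e^{\tilde A(t-\tau)}\Pi H_0\zeta_i(\tau)\,d\tau .
\]
Thus $|\Pi\chi_i(t)|\le c\delta$ for large $t$, where $c>0$ depends only on the
agent model. An eigenvector $x_0$ of $\tilde A$ on $\mathcal X_+$, with
eigenvalue $\lambda$, satisfies $(\lambda I-A)x_0=BK_0x_0$, $Cx_0=0$ and
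$\Pi x_0\ne0$. This contradicts part 2 of Lemma \ref{lem:nec}, applied with
$\Pi$ and $c\delta$ in place of $Z$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unmatched}]
Case (O) holds with $Z=C=I$. By the last statement of Lemma \ref{lem:reduce}, we
can choose $R$ so that $\Theta=T\Pi$ with $\Pi$ an orthogonal projection. Then
$\|\Theta\|_1\le\|T\|_1$, and the claim follows from \eqref{eq:main}.
\end{proof}

In the next three lemmas, Assumption \ref{ass} holds and all agents use the
protocol of Steps 1--3.

\begin{lemma}\label{lem:exist}
Requirement (a) holds, and $1\le\rho_i(t)\le\rho_i(0)+t$. If $q_i$ is unbounded,
then $\rho_i\to\infty$. If $q_i$ is bounded, then $\rho_i$ converges,
$\phi_i\in\cL$, and the signals $\hat\phi_{i,j}$, $v_{i,j}$, $u_i$ and the state
of agent $i$'s filter $Q$ are bounded.
\end{lemma}

\begin{proof}
The right-hand side of the closed loop is locally bounded, measurable in $t$,
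and upper semicontinuous in the state, with compact convex values. Local
solutions therefore exist \cite{filippov}. The bound on $\rho_i$ follows from
$0\le\dot\rho_i\le1$. On a bounded interval, the agents, the filters and
\eqref{eq:obs}--\eqref{eq:ch2} thus form a linear system with bounded
coefficients. The right-hand side of \eqref{eq:levant} grows at most linearly,
and $\dot q_i$ is a continuous function of these variables. Hence no solution
escapes in finite time.

Both $q_i$ and $\rho_i$ are nondecreasing. If $q_i\to\infty$ and $\rho_i$ were
bounded, then $\dot\rho_i=1$ for large $t$, which is impossible. If $q_i$ is
bounded, then $\rho_i\le\max\{\rho_i(0),\sup q_i\}$, so $\rho_i$ has a limit
$\rho_\infty$. Moreover $(|\phi_i|-d)_+\in L_2$, which gives $\phi_i\in\cL$. The
state matrix of \eqref{eq:obs}--\eqref{eq:ch2} converges to a matrix whose only
eigenvalue is $-1-\rho_\infty^2$. This system is therefore exponentially stable.
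Its only input is $\phi_i$, so its state is bounded. The state and the output of
$Q$ are then bounded as well.
\end{proof}

\begin{lemma}\label{lem:coh}
If all $q_i$ are bounded, then (b) and \eqref{eq:main} hold.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exist}, all $v_{j,1}$ and $u_j$ are bounded. The matrix
$\Phi_+=(\Phi+I)/(s+1)$ is strictly proper, and \eqref{eq:net} shows that
$\sigma_i-\Phi_+\sigma_i$ is bounded. Hence $\sigma_i-\Phi_+^r\sigma_i$ is
bounded. Also
\[
  \Phi_+^r\sigma_i\equiv\big((s+1)^{r-1}\Phi_+^r\big)\phi_i ,
\]
which is bounded because the filter is strictly proper and $\phi_i\in\cL$. So
$\sigma_i$ is bounded. By \eqref{eq:net}, the signals $\dot\sigma_i$, $Z\chi_i$
and $\phi_i,\dots,\phi_i^{(r)}$ are bounded. Since $(Z,A)$ is detectable and the
inputs are bounded, $\chi_i$ is bounded, and so is the state of $F$.

If $r\ge2$, then \eqref{eq:adapt} gives $\xi_{i,1}-\phi_i\in L_2$. Thus
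$\xi_{i,1}$ and all correction terms in \eqref{eq:levant} lie in $\cL$. A chain
of integrators is observable from its first state. After an output injection,
\eqref{eq:levant} is therefore a Hurwitz system with inputs in $\cL$, and its
state $\xi_i$ is bounded. This proves (b).

For every $r$, the function $\dot q_i$ is now Lipschitz in $t$ and integrable,
so it tends to zero. Hence
\begin{equation}\label{eq:barbalat}
  \limsup_{t\to\infty}|\phi_i|\le d,\qquad \xi_{i,1}-\phi_i\to0 .
\end{equation}
We claim that $\limsup|\bar\sigma_i|\le2^rd$. For $r=1$ this follows from
\eqref{eq:barbalat}. For $r\ge2$, choose $t_l\to\infty$ along which
$|\bar\sigma_i|$ tends to its upper limit. By the Arzel\`a--Ascoli theorem, we
may assume that $\phi_i(t_l+\cdot)\to\phi_*$ in $C^{r-1}_{\rm loc}(\R)$ and that
$\xi_i(t_l+\cdot)\to\xi_*$ locally uniformly. By \eqref{eq:barbalat} we have
$|\phi_*|\le d$ and $\xi_{*,1}=\phi_*$.

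The correction terms in \eqref{eq:levant} with $j\le r-2$ have positive
exponents, so they tend to zero. Passing to the limit in the integrated
equations gives $\xi_{*,r-1}=\phi_*^{(r-2)}$. The last equation of
\eqref{eq:levant} gives $|\dot\xi_{i,r-1}|\le\sqrt k\,\kappa_{r-1}\mu=d$, and
therefore $|\phi_*^{(r-1)}|\le d$. By (F3),
\[
  \limsup_{t\to\infty}|\bar\sigma_i|=|(\partial^{r-1}\phi_*)(0)|
  \le2^{r-1}\tfrac\pi2d\le2^rd .
\]
This proves the claim. Now \eqref{eq:main} follows from \eqref{eq:net} and
\eqref{eq:d}.
\end{proof}

The next lemma shows that the hypothesis of Lemma \ref{lem:coh} always holds.
Its proof never compares the gains of different agents.

\begin{lemma}\label{lem:bounded}
All $q_i$ are bounded.
\end{lemma}

\begin{proof}
Suppose not. Let $\cB$ be a basic bi-component of the subgraph induced by the
agents with unbounded $q_i$. Then $\varrho=\min_{i\in\cB}\rho_i\to\infty$. If
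$j\notin\cB$ has an edge into $\cB$, then $q_j$ is bounded, so $v_{j,1}$ is
bounded by Lemma \ref{lem:exist}. Below, $c,c_1,c_2,c_3$ are positive constants
that may depend on the graph and the solution but not on $t$. The value of $c$
may change from line to line.

\textit{The approximation error.} Fix $i\in\cB$ and omit this index. Define
\begin{gather*}
  e^o_j=\rho^{2(r-j)+1}\big(\hat\phi_j-\partial^{j-1}\phi\big)\quad(1\le j\le r),\\
  e^c_1=v_1+\rho\bar\sigma,\qquad e^c_j=\rho^{-2(j-1)}v_j\quad(2\le j\le h).
\end{gather*}
Note that $e^o_r=\rho(\hat\phi_r-\bar\sigma)$. With the conventions
$e^o_{r+1}=0$ and $e^c_{h+1}=-\sum_{l=1}^h\binom h{l-1}e^c_l-e^o_r$, equations
\eqref{eq:obs}--\eqref{eq:ch2} become
\begin{align*}
  \partial e^o_j&=\rho^2\Big(e^o_{j+1}-\tbinom rj e^o_1\Big)
     +(2r-2j+1)\frac{\dot\rho}{\rho}\,e^o_j
     -\mathbf 1_{\{j=r\}}\,\rho\,\partial\bar\sigma,\\
  \partial e^c_j&=\rho^2e^c_{j+1}-2(j-1)\frac{\dot\rho}{\rho}\,e^c_j
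     +\mathbf 1_{\{j=1\}}\,\partial(\rho\bar\sigma).
\end{align*}
Collect $e^o_1,\dots,e^o_r,e^c_1,\dots,e^c_h$ in a vector $e_i$. The terms with
the factor $\rho^2$ define a constant matrix $M$. It is block triangular, and
its diagonal blocks are companion matrices of $(s+1)^r$ and $(s+1)^h$, each
tensored with $I_k$. So $M$ is Hurwitz. Since $\rho_i\ge1$ and
$0\le\dot\rho_i\le1$,
\begin{equation}\label{eq:e1}
  |\dot e_i-\rho_i^2Me_i|\le
  c\big(|e_i|+\rho_i|\bar\sigma_i|+\rho_i|\dot{\bar\sigma}_i|\big).
\end{equation}

\textit{The network equation.} Take a realization
$\Phi\sigma_i=C_\eta\eta_i+D_\eta\sigma_i$,
$\dot\eta_i=A_\eta\eta_i+B_\eta\sigma_i$, with $A_\eta$ Hurwitz. Put
$g_i=\rho_i\sigma_i$, and let $\sigma,g,\eta,e$ be the vectors stacked over
$i\in\cB$. Then $|\sigma|\le|g|/\varrho$. For $j\in\cB$,
\[
  v_{j,1}=-g_j+e^c_{j,1}-\rho_j(\bar\sigma_j-\sigma_j).
\]
The last term is bounded, because $\rho_j$ grows at most linearly and
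$\bar\sigma_j-\sigma_j$ is a transient. For $i\in\cB$, \eqref{eq:net} therefore
gives
\begin{equation}\label{eq:s1}
  \Big|\dot\sigma_i+\sum_{j\in\cB}\ell_{ij}g_j\Big|
  \le c\big(|\sigma|+|\eta|+|e|+1\big).
\end{equation}
Inserting this in \eqref{eq:e1}, we obtain
\begin{equation}\label{eq:e2}
  |\dot e_i-\rho_i^2Me_i|\le c\rho_i\big(|g|+|\eta|+|e|+1\big).
\end{equation}

\textit{The Lyapunov function.} Let $P_e,P_\eta>0$ solve $M\T P_e+P_eM=-I$ and
$A_\eta\T P_\eta+P_\eta A_\eta=-I$. Take $\alpha_i$ and $\gamma$ from Lemma
\ref{lem:graph}, and set
\[
  V_1=\sum_{i\in\cB}\alpha_i\rho_i|\sigma_i|^2,\qquad
  V_2=\sum_{i\in\cB}\frac{e_i\T P_ee_i}{\rho_i},\qquad
  V_3=\sum_{i\in\cB}\eta_i\T P_\eta\eta_i .
\]
Lemma \ref{lem:graph} applies because $\sigma_i=\sum_j\ell_{ij}RZx_j$. Together
with \eqref{eq:s1}, $\dot\rho_i\le1$ and $|\sigma|\le|g|/\varrho$, it gives for
large $t$
\[
  \dot V_1\le c|\sigma|^2-2\gamma|g|^2+c|g|\big(|\sigma|+|\eta|+|e|+1\big)
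  \le-\gamma|g|^2+c_1\big(|\eta|^2+|e|^2+1\big).
\]
From \eqref{eq:e2} and $\dot\rho_i\ge0$ we get
\[
  \dot V_2\le-\varrho|e|^2+c|e|\big(|g|+|\eta|+|e|+1\big)
  \le-\varrho|e|^2+\tfrac\gamma4|g|^2+c_2\big(|\eta|^2+|e|^2+1\big).
\]
Finally, $\dot V_3\le-\frac12|\eta|^2+c_3|g|^2/\varrho^2$. Let
$V=V_1+V_2+2(c_1+c_2+1)V_3$. Since $\varrho\to\infty$, for large $t$ we have
\[
  \dot V\le-\tfrac\gamma2|g|^2-|\eta|^2-|e|^2+c_1+c_2 .
\]
As $\rho_i\ge1$, we also have $V\le c(|g|^2+|\eta|^2+|e|^2)$. It follows that
$V$ is bounded.

\textit{The contradiction.} For $i\in\cB$ we now have
$|\sigma_i|^2\le c/\rho_i\to0$. By \eqref{eq:net}, the signals
$\phi_i,\dots,\phi_i^{(r-1)}$ all tend to zero. Hence $|\phi_i|\le d$ for large
$t$. If $r\ge2$, then also $|\phi_i^{(r-1)}|\le\mu$ for large $t$, and (F2)
gives $\xi_{i,1}=\phi_i$ after a finite time. In both cases $\dot q_i$ is
eventually zero. This contradicts the unboundedness of $q_i$.
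\end{proof}

It remains to prove the necessary conditions.

\begin{lemma}\label{lem:nec}
Let $Z$ be any matrix with $n$ columns, and let $\delta>0$. Consider two agents
with $a_{21}=1$ and $a_{12}=0$. Suppose that, for all initial states of the
agents and all bounded disturbances, a protocol satisfies (a), keeps $\chi_2$
bounded, and gives $|Z\chi_2(t)|\le\delta$ for large $t$. Then:
\begin{enumerate}
\item Condition \eqref{eq:rank} holds.
\item If $\lambda\in\Cp$, $(\lambda I-A)x_0=Ew_0$ and $Cx_0=0$, then $Zx_0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $w_1=0$, and write $w=w_2$ and $\chi=\chi_2=x_2-x_1$. Then $\zeta_1=0$,
$\zeta_2=C\chi$ and $\dot\chi=A\chi+B(u_2-u_1)+Ew$.

\textit{Part 1.} Suppose that \eqref{eq:rank} fails at $\lambda\in\Cp$. Let
$\mathbb K=\R$ if $\lambda$ is real, and $\mathbb K=\mathbb C$ otherwise. There
are row vectors $\theta_1,\theta_2$ over $\mathbb K$ with
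\[
  \theta_1(\lambda I-A)+\theta_2Z=0,\qquad \theta_1B=0,\qquad \theta_1E\ne0 .
\]
The scalar $\psi=\theta_1\chi$ satisfies
$\dot\psi=\lambda\psi+\theta_2Z\chi+\theta_1Ew$. The real-linear map
$w\mapsto\int_0^1e^{\lambda(1-\tau)}\theta_1Ew(\tau)\,d\tau$ takes the bounded
real functions onto $\mathbb K$. So one uniformly bounded family of functions
produces all numbers in $\mathbb K$ of modulus
$\beta=1+e^{\re\lambda}|\theta_2|\delta$.

Using (a), construct a solution one unit interval at a time. On $[l,l+1)$,
choose the member of this family whose contribution to $\psi(l+1)$ has modulus
$\beta$ and the same argument as $e^\lambda\psi(l)$. Any argument will do if
$\psi(l)=0$. The resulting disturbance is bounded, so $|Z\chi|\le\delta$
eventually. For large $l$,
\[
  |\psi(l+1)|\ge|\psi(l)|+\beta-e^{\re\lambda}|\theta_2|\delta=|\psi(l)|+1 .
\]
This contradicts the boundedness of $\chi$.

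\textit{Part 2.} Suppose that $Zx_0\ne0$. Multiply $(x_0,w_0)$ by a complex
number so that $|Z\re x_0|>4\delta$. Put $x_*(t)=\re(e^{\lambda t}x_0)$ and
$w_*(t)=\re(e^{\lambda t}w_0)$. Then $\dot x_*=Ax_*+Ew_*$ and $Cx_*=0$. Adding a
time shift of $(x_*,w_*)$ to $(x_2,w_2)$ therefore turns a solution into another
solution with the same measurements, protocol states and inputs.

If $\re\lambda=0$, then $w_*$ is bounded and $x_*$ is periodic or constant. A
solution and its modification by $(x_*,w_*)$ cannot both satisfy
$|Z\chi|\le\delta$ for all large $t$.

If $\re\lambda>0$, choose $\tau>0$ with
$|Zx_0|\sum_{j\ge1}e^{-j\tau\re\lambda}<\delta$. We construct a solution in
stages $l=1,2,\dots$ At stage $l$, continue the current solution from
$(l-1)\tau$ to $l\tau$ with $w=0$. If $|Z\chi(l\tau)|\le2\delta$, add
$(x_*,w_*)(t-l\tau)$ to $(x_2,w_2)$ on all of $[0,l\tau]$. In either case
$|Z\chi(l\tau)|>2\delta$ at the end of stage $l$.

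Later stages leave $x_1$, the measurements, the protocol states and the inputs
on $[0,l\tau]$ unchanged. Their modifications of $(x_2,w_2)$ on this interval
are dominated by a geometric series. The construction therefore converges to a
solution on $[0,\infty)$, and its disturbance is bounded by
$|w_0|/(1-e^{-\tau\re\lambda})$. The later stages change $Z\chi(l\tau)$ by less
than $\delta$ in total. Hence $|Z\chi(l\tau)|>\delta$ for every $l$, which is a
contradiction.
\end{proof}

\section{Examples}

The examples below are worked out by hand. The first three use the triple
integrator of \cite{source},
\[
  A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
  B=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\]
Any filters satisfying \eqref{eq:red1}--\eqref{eq:red3} may be used in Step 1.

\subsection{State coherence from relative positions}

Let $C=(1\ \,0\ \,0)$ and $E=B$. The relative degree is three, so neither
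\cite[Theorem 1]{source} nor \cite[Theorem 1]{sequel} applies. Step 1 holds with
$r=3$, $h=1$, $F=Q=\Gamma=1$, $\Theta=0$ and
\[
  R=(1\ \,2\ \,1),\qquad \Phi=\frac{2s^2+s}{(s+1)^2},\qquad
  \Psi=\frac{(1\ \ s\ \ s^2)\T}{(s+1)^2}.
\]
Since $\|\Psi\|_1\le\sqrt{21}<5$, we may take $d=\delta/40$. The protocol
measures only relative positions, and it brings the entire vector $\chi_i$ below
$\delta$ on every graph.

\subsection{Output coherence with unmatched disturbances}

Keep $C$ and let $E=I$. Step 1 holds with $r=1$, $h=3$, $R=F=Q=\Psi=1$,
$\Theta=0$, the same $\Phi$, and $\Gamma=(s^2\ \,s\ \,1)/(s+1)^2$. For
$0<d<\delta/2$, and with the index $i$ omitted, the protocol is
\begin{gather*}
  \partial\hat\phi=\rho^2(\zeta-\hat\phi),\qquad
  \partial v_1=v_2,\qquad \partial v_2=v_3,\qquad u=v_3,\\
  \partial v_3=-\rho^6v_1-3\rho^4v_2-3\rho^2v_3-\rho^7\hat\phi,\\
  \dot q=(|\zeta|-d)_+^2,\qquad \dot\rho=\min\{1,(q-\rho)_+\}.
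\end{gather*}
For this agent, the design in \cite{sequel} needs communication between the
protocols.

\subsection{An agent for which no protocol exists}

Let $C=(1\ \,{-1}\ \,0)$ and $E=B$. The agent is controllable and observable,
but it has an invariant zero at $1$. By Theorems \ref{th:state} and
\ref{th:output}, neither problem is solvable for any $\delta$.

\subsection{Full-state coupling with an unmatched disturbance}

Consider the double integrator $\dot x_1=x_2+w$, $\dot x_2=u$ with $C=I$. The
state problem is not solvable. The feedback $u=-x_1-2x_2$ gives
$T=(s+2\ \ \,{-1})\T/(s+1)^2$ and $\|T\|_1\le\sqrt5$. Theorem
\ref{th:unmatched} yields bounded gains and
$\limsup|\chi_i|<\delta+\sqrt5\,\limsup|\bar w_i|$ on every graph.

\section{Conclusion}

With noise-free relative outputs and no further communication, scalable
$\delta$-level coherent state synchronization against all matched disturbances
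is possible exactly for stabilizable, strongly detectable agents. For
stabilizable, detectable, minimum-phase agents, output coherence is possible
exactly under the rank condition \eqref{eq:rank}. The adaptive gains converge in
both cases.

Two cases are not fully classified here. The first is the state problem for one
fixed $E$ when $(A,E)$ is not stabilizable and $(A,B,C)$ is not strongly
detectable. The second is the output problem for non-minimum-phase agents that
satisfy \eqref{eq:rank} and fall outside part 2 of Theorem \ref{th:output}. We
also give no bounds on the settling time or the limiting gains that are uniform
in the graph.

\appendix
\section*{Appendix}

The first two lemmas construct the filters of Step 1. The hypotheses of Lemma
\ref{lem:reduce} hold in both cases of Assumption \ref{ass}.

\begin{lemma}\label{lem:reduce}
Let $(A,B)$ be stabilizable, $(Z,A)$ detectable and $(A,B,Z)$ minimum-phase.
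There are $h\ge1$ and matrices $R,Q,\Phi,\Psi$ over $\cS$ such that, for every
$E$, relations \eqref{eq:red1} and \eqref{eq:red2} hold with suitable
$\Gamma,\Theta$ over $\cS$. If \eqref{eq:rank} holds, then $\Theta=0$.

If $Z=I$ and $E,T$ are as in Theorem \ref{th:unmatched}, then $R$ can be chosen,
depending on $E$ and $T$, so that $\Theta=T\Pi$ with $\Pi$ an orthogonal
projection.
\end{lemma}

\begin{proof}
Choose $H$ such that $A_0=A+HZ$ is Hurwitz, and put $z=Zx$. From
$\dot x=A_0x-Hz+Bu+Ew$ we get
\begin{equation}\label{eq:coprime}
  Dz\equiv G_uu+G_ww,
\end{equation}
where
\[
  D=I+Z(sI-A_0)^{-1}H,\qquad G_u=Z(sI-A_0)^{-1}B,\qquad G_w=Z(sI-A_0)^{-1}E .
\]
Replacing $A$ by $A_0$ in \eqref{eq:rank} is a row operation. For
$\lambda\in\Cp$, the two ranks there are thus $n+\rank(G_u\ \,G_w)(\lambda)$ and
$n+\rank G_u(\lambda)$. By the minimum-phase property, $G_u$ has constant rank
$k$ on $\Cp$. Apply (F1) to $G_u$, let $h=\max_j n_j$, and put
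\[
  Q=\tilde U\begin{pmatrix}(s+1)^{-h}\Lambda^{-1}\\0\end{pmatrix},\qquad
  UD=\begin{pmatrix}D_1\\D_2\end{pmatrix},\qquad
  UG_w=\begin{pmatrix}W_1\\W_2\end{pmatrix},
\]
where $D_1$ and $W_1$ have $k$ rows. For $u\equiv Q\partial^{h-1}v$, relation
\eqref{eq:coprime} becomes
\begin{equation}\label{eq:split}
  D_1z\equiv(s+1)^{-1}v+W_1w,\qquad D_2z\equiv W_2w .
\end{equation}
Condition \eqref{eq:rank} forces $W_2=0$.

The matrix $(D\ \,G_u)(\lambda)$ has full row rank for $\lambda\in\Cp$. To see
this, let $\theta$ be a left null vector and put
$\theta'=\theta Z(\lambda I-A_0)^{-1}$. Then $\theta'B=0$ and
$\theta+\theta'H=0$, so $\theta'(\lambda I-A)=(\theta+\theta'H)Z=0$.
Stabilizability gives $\theta'=0$, and hence $\theta=0$.

The lower block of $UG_u$ is zero, so $D_2$ has full row rank on $\Cp$. It also
has full row rank at infinity, because $D(\infty)=I$. By (F1), we can complete
$D_2$ to a unimodular matrix by adding $k$ rows $R$. Write
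\[
  \begin{pmatrix}R\\D_2\end{pmatrix}^{-1}=(\Psi\ \ \Psi_2),
  \qquad\text{so that}\qquad
  UD\,(\Psi\ \ \Psi_2)=\begin{pmatrix}D_1\Psi&D_1\Psi_2\\0&I\end{pmatrix}.
\]
The last matrix is invertible at infinity, so $J=(D_1\Psi)(\infty)$ is
invertible. Replacing $R$ by $JR$ and $\Psi$ by $\Psi J^{-1}$, we may assume
that $I-D_1\Psi$ is strictly proper.

With $\sigma=Rz$ we have $z=\Psi\sigma+\Psi_2D_2z$. By \eqref{eq:split}, this
gives \eqref{eq:red2} with $\Theta=\Psi_2W_2$. Substitution in the first
relation of \eqref{eq:split} gives
\[
  \sigma\equiv(I-D_1\Psi)\sigma+(s+1)^{-1}v+(W_1-D_1\Theta)w .
\]
All three filters on the right are strictly proper. Applying $\partial$ gives
\eqref{eq:red1} with
\[
  \Phi=(s+1)(I-D_1\Psi)-I,\qquad \Gamma=(s+1)(W_1-D_1\Theta).
\]

For the last statement, take $H=-A-I$. Then $D=(sI-A)/(s+1)$, $G_u=B/(s+1)$ and
$G_w=E/(s+1)$, and $U$ can be taken constant. Let $U_2$ be its lower block, so
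that $U_2B=0$. From $(sI-A)T=BKT+E$ we get $D_2T=W_2=U_2E/(s+1)$. Using the
Moore--Penrose inverse, put
\[
  \Pi=(U_2E)^{+}U_2E,\qquad Y=(s+1)RT(U_2E)^{+} .
\]
Then $\Pi$ is an orthogonal projection, $W_2\Pi=W_2$ and $YW_2=RT\Pi$. The
matrix $Y$ is over $\cS$ because $T$ is stable and strictly proper. Replace $R$
by $R-YD_2$. This preserves unimodularity, leaves $\Psi$ unchanged, and replaces
$\Psi_2$ by $\Psi_2+\Psi Y$. In terms of the old $R$ and $\Psi_2$, the new
$\Theta$ is
\[
  (\Psi_2+\Psi Y)W_2=\Psi_2D_2T\Pi+\Psi RT\Pi=T\Pi .\qedhere
\]
\end{proof}

In case (O), relation \eqref{eq:red3} holds with $r=1$ and $F=R$. In case (S),
we take $F=R\,\Xi$ with $\Xi$ from the following lemma.

\begin{lemma}\label{lem:filter}
Let $(A,B,C)$ be strongly detectable. There are $r\ge1$ and a matrix $\Xi$ over
$\cS$ such that $\Xi Cx\equiv(s+1)^{1-r}x$ whenever $\dot x-Ax\in\im B$ almost
everywhere. If $\rank CB=\rank B$, one can take $r=1$.
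\end{lemma}

\begin{proof}
Write $\dot x=Ax+B_0\nu$, where $B_0$ is injective and $\im B_0=\im B$. Choose
$H$ such that $A_0=A+HC$ is Hurwitz. Put $y=Cx$, $D=I+C(sI-A_0)^{-1}H$ and
$G_0=C(sI-A_0)^{-1}B_0$. Then
\[
  x\equiv(sI-A_0)^{-1}(B_0\nu-Hy),\qquad Dy\equiv G_0\nu .
\]
Suppose that $G_0(\lambda)\nu_0=0$ with $\lambda\in\Cp$. The vector
$x_0=(\lambda I-A_0)^{-1}B_0\nu_0$ satisfies $Cx_0=0$ and
$(\lambda I-A)x_0=B_0\nu_0$. Strong detectability gives $x_0=0$, so $\nu_0=0$.
Thus $G_0$ has full column rank on $\Cp$.

Apply (F1) to $G_0$ and let $r=\max_j n_j$. The matrix
$G^\dagger=\tilde U\big((s+1)^{-r}\Lambda^{-1}\ \ 0\big)U$ is over $\cS$ and
satisfies $G^\dagger G_0=(s+1)^{-r}I$. Hence
$(s+1)^{-r}\nu\equiv G^\dagger Dy$, and we can take
\[
  \Xi=(s+1)(sI-A_0)^{-1}B_0G^\dagger D-(s+1)^{1-r}(sI-A_0)^{-1}H .
\]
If $CB_0$ is injective, then $(s+1)G_0$ has full column rank at infinity, so all
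$n_j$ equal $1$.
\end{proof}

The last lemma is the graph inequality used in Lemma \ref{lem:bounded}. Its
constant does not depend on the gains, even when the relevant block of $L$ is
singular.

\begin{lemma}\label{lem:graph}
Let the nodes in $\cB$ induce a strongly connected subgraph. There are
$\alpha_i>0$, $i\in\cB$, and $\gamma>0$ with the following property. If
$\sigma_i=\sum_{j=1}^N\ell_{ij}b_j$ for some $b_1,\dots,b_N\in\R^k$, and
$g_i=\rho_i\sigma_i$ for any numbers $\rho_i>0$, then
\[
  \sum_{i,j\in\cB}\alpha_i\ell_{ij}\,g_i\T g_j\ \ge\ \gamma\sum_{i\in\cB}|g_i|^2 .
\]
\end{lemma}

\begin{proof}
Let $(\alpha_i)$ be a positive left null vector of the Laplacian of the induced
subgraph, and put $\beta_i=\sum_{j\notin\cB}a_{ij}$. The choice of $\alpha$
gives $\sum_{i,j\in\cB}\alpha_ia_{ij}(|g_i|^2-|g_j|^2)=0$. The left-hand side of
the claim therefore equals
\begin{equation}\label{eq:form}
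  \frac12\sum_{i,j\in\cB}\alpha_ia_{ij}|g_i-g_j|^2
  +\sum_{i\in\cB}\alpha_i\beta_i|g_i|^2 .
\end{equation}
By connectivity, the first sum is at least a fixed positive multiple of
$\max_{i,j\in\cB}|g_i-g_j|^2$. If some $\beta_i$ is positive, then
\eqref{eq:form} is a positive definite form in $(g_i)_{i\in\cB}$, and the claim
follows.

If all $\beta_i$ vanish, then $\sum_{i\in\cB}\alpha_i\ell_{ij}=0$ for every $j$.
Hence
\[
  \sum_{i\in\cB}\frac{\alpha_i}{\rho_i}\,g_i=\sum_{i\in\cB}\alpha_i\sigma_i=0 .
\]
The origin thus lies in the convex hull of the $g_i$. This gives
$|g_i|\le\max_{j\in\cB}|g_i-g_j|$ for each $i\in\cB$, and the claim follows
again.
\end{proof}

\end{document}
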